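# Explicit approximation of state constrained parabolic optimal control problems beyond the stability limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the forward Euler approximation of an optimal control problem for the heat equation in the unit cube, without the stability condition $\tau\lesssim h^2$. The control, the state and the time derivative of the state are confined to fixed intervals containing zero in their interiors. The control interval is bounded. If the control acts in the whole cube, the mesh solutions converge for any relation between $\tau$ and $h$. For regular targets vanishing on the boundary, the squared error is $O(\delta|\ln\delta|)$ with $\delta=\tau+h^2$, and in general the power of $\delta$ cannot be improved. If the control acts in finitely many parallel slabs and $\tau/h\to\kappa$, the mesh solutions converge to the solution of a problem with a dead time: in each uncontrolled part, the state must vanish until $\kappa$ times the depth of that part. For a control region with boundary of measure zero that leaves an open set uncontrolled, $\tau=o(h)$ is necessary for convergence to the true solution for all targets. It is sufficient if every component of the region contains a slab.

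**Key words:** optimal control, state constraints, explicit finite difference scheme, stability condition, error estimate

## Introduction

Bounds on a temperature and on its rate of change are natural in the control of heating and cooling. Lapin, Laitinen and Lapin [1] approximated a problem with such bounds by the explicit finite difference scheme and constructed Uzawa-type methods for the mesh problem. They assume from the outset that the scheme is stable, so that $\tau$ is at most of order $h^2$. However, their mesh problem determines all time levels at once, and its goal function penalizes growing solutions. We therefore ask: *what does this mesh problem approximate when the stability condition fails?*

Error estimates for parabolic problems with pointwise state constraints were obtained in [2]–[4] for stable implicit schemes. The best order among them is $\sqrt\tau+h$ up to logarithms, proved by Christof and Vexler [4] for pure state constraints. These papers do not treat bounds on the time derivative. It is also known that a scheme which is unstable for time marching can be stable for a boundary value problem in time [5]. The closest result of this kind known to us is due to Li, Liu and Xiao [6]. It concerns a leapfrog scheme for the optimality system of an unconstrained distributed control problem.

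In this paper we show that the mesh problem of [1] converges with no relation between the steps. For regular targets it has the order $\sqrt\tau+h$, up to the square root of a logarithm, in every dimension and with all three constraints (Theorem 1).

When the control acts only in a part of the domain, a restriction reappears. It is not the stability condition but the domain of dependence condition $\tau=o(h)$, in the sense of Courant, Friedrichs and Lewy [7]. For control in parallel slabs we find the limit problem for every limit of $\tau/h$ (Theorem 2). For regions all of whose components contain slabs, we prove that $\tau=o(h)$ is necessary and sufficient (Theorem 3). Sufficiency for other regions, such as a small ball in dimension $n\ge2$, remains open.

The proofs do not use Lagrange multipliers. We transfer admissible pairs between the differential and the mesh problems, a classical approach (cf. [8]). The difficulty is that the unstable scheme must hold exactly while all pointwise bounds are kept. For control in the whole cube we do this with positive averaging kernels that intertwine the two equations. For control in slabs we solve the scheme in a space direction. The latter construction is a fully discrete form of the flatness method [9], [10]; see [11] for a semidiscrete form.

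## 1. Formulation of the problem and its mesh approximation

Let $\Omega=(0,1)^n$, $n\ge1$, and $Q=\Omega\times(0,T)$. We write $\|\cdot\|$, $\|\cdot\|_\Omega$ and $\|\cdot\|_\infty$ for the norms of $L_2(Q)$, $L_2(\Omega)$ and $L_\infty(Q)$. The *state* of a control $u\in L_2(Q)$ is the solution of
$$\mathcal Ly:=\partial_ty-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0.\tag{1}$$
It satisfies
$$\|\partial_ty\|+\max_t\|\nabla y(t)\|_\Omega\le2\|u\|.\tag{2}$$

Fix $0<\bar u<\infty$ and closed, possibly unbounded, intervals $I_0,I_1$ containing zero in their interiors. Let $\mathcal K$ be the set of solutions $(y,u)$ of (1) such that
$$|u|\le\bar u,\qquad y\in I_0,\qquad\partial_ty\in I_1\quad\text{a.e. in }Q.\tag{3}$$
The problem of [1] is to minimize over $\mathcal K$ the function
$$J(y,u)=F(y)+\frac\alpha2\|u\|^2,\qquad F(y)=\frac{\gamma_1}2\|y-y_d\|^2+\frac{\gamma_2}2\|y(T)-z_d\|_\Omega^2 .$$
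Here $\alpha>0$, $\gamma_1,\gamma_2\ge0$, $\gamma_1+\gamma_2>0$, and the targets are $y_d\in L_2(Q)$, $z_d\in L_2(\Omega)$.

Let $1/h$ and $N=T/\tau$ be integers, let $t_j=j\tau$, and let $\Delta_h$ be the $(2n+1)$-point Laplacian. Mesh functions vanish at boundary nodes. We identify a mesh function $Y$ with the step function equal to $Y_j(x)$ on $(x+[-h/2,h/2)^n)\times(t_{j-1},t_j]$. With $(\partial_\tau Y)_j=(Y_j-Y_{j-1})/\tau$, the explicit scheme is
$$(L_hY)_j:=(\partial_\tau Y)_j-\Delta_hY_{j-1}=U_j,\quad j=1,\dots,N,\qquad Y_0=0.\tag{4}$$
The mesh problem is to minimize $J(Y,U)$ over the set $\mathcal K_h$ of solutions of (4) with $|U|\le\bar u$, $Y\in I_0$ and $\partial_\tau Y\in I_1$.

Each problem amounts to projecting the targets onto a closed convex set containing zero, in the norm
$$|||(y,u)|||^2=\alpha\|u\|^2+\gamma_1\|y\|^2+\gamma_2\|y(T)\|_\Omega^2 .$$
So each has a unique solution $w^*$, which is Lipschitz in $(y_d,z_d)\in L_2(Q)\times L_2(\Omega)$ uniformly in the mesh. For every admissible pair $w$,
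$$\tfrac12|||w-w^*|||^2\le J(w)-J(w^*).\tag{5}$$

Our mesh problem is that of [1] with the cell averages of the targets. Using nodal values instead changes the solution by $o(1)$ for targets continuous up to the boundary, and by $O(\tau+h)$ for Lipschitz targets.

The functions $e_k=\prod_i\sqrt2\sin\pi k_ix_i$ are eigenfunctions of $-\Delta$ and $-\Delta_h$, with eigenvalues
$$\lambda_k=\pi^2|k|^2,\qquad\lambda_k^h=4h^{-2}\sum_i\sin^2(\pi k_ih/2).$$
Below, $c$ and $C$ denote positive constants independent of $\tau$ and $h$.

**Lemma 1.** *For all $\tau$ and $h$, every solution of (4) satisfies*
$$\max_j\|Y_j\|_\Omega\le\|Y_N\|_\Omega+\sqrt T\,\|U\|,\qquad\|Y\|\le C\,|||(Y,U)|||.$$
*If $\tau\le h^2/(2n)$, the term $\|Y_N\|_\Omega$ can be omitted.*

*Proof.* The discrete sine coefficients of $Y$ and $U$ satisfy $a_j=qa_{j-1}+\tau b_j$, where $q=1-\tau\lambda_k^h$. If $|q|\le1$, then $|a_j|\le\tau\sum_i|b_i|$. This covers all modes when $\tau\le h^2/(2n)$. If $|q|>1$, then $|a_{j-1}|\le|a_j|+\tau|b_j|$, so $|a_j|\le|a_N|+\tau\sum_i|b_i|$. Taking the $\ell_2$ norm over the modes gives the first inequality. The second follows from it if $\gamma_2>0$, and is trivial if $\gamma_1>0$. □

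In particular, the optimal mesh states are always bounded in $L_2(Q)$.

## 2. Control in the whole domain

In this section $\delta=\tau+h^2\le1/2$ and $\ell=\ln(1/\delta)$. We extend all functions by zero to $t\le0$, and to $x\in\mathbb R^n$ as odd 2-periodic functions of each $x_i$. The Dirichlet semigroup $e^{s\Delta}$ is then convolution with $g_s=(4\pi s)^{-n/2}e^{-|x|^2/4s}$.

Put $S_rf(t)=f(t-r)$ and $S=S_\tau$. The operator $L_h=\tau^{-1}(1-S)-\Delta_hS$ acts on arbitrary functions of $(x,t)$. It commutes with the cell averaging operator $\Pi$, which is the orthogonal projection onto mesh functions.

A *kernel* is a finite signed measure on $\mathbb R^n\times[0,\infty)$ that is even in each $x_i$. We identify it with its convolution operator, so kernels commute. Absolute values and inequalities for kernels are understood in the sense of measures. For $K\ge0$ put
$$\mathfrak m(K)=\int(t+|x|^2)\,dK.$$
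Probability kernels do not increase $\|\cdot\|$ or $\|\cdot\|_\infty$, and $\mathfrak m$ is additive on their products.

An *average* is a kernel $\int S_re^{s\Delta}\,d\nu(r,s)$, where $\nu$ is a probability measure on $[0,\infty)^2$. Its moment is $\int(r+2ns)\,d\nu$. By the maximum principle, averages preserve the condition "$f\in I$ in $Q$" for every closed interval $I\ni0$. In particular, they map $\mathcal K$ into itself.

We use the operators
$$R=\frac1\tau\int_0^\tau S_r\,dr,\qquad W=\frac1\tau\int_0^\tau S_re^{r\Delta}\,dr,\qquad L_0=\frac{1-e^{\tau\Delta}S}\tau,$$
$$D=\frac{e^{\tau\Delta}-1-\tau\Delta_h}\tau,\qquad E=\tau\sum_{i=0}^{N-1}De^{i\tau\Delta}S^{i+1}.$$
Here $R$ and $W$ are averages, and $E$ has integral zero. Since $S^Nf=0$ for $t\le T$, the operator $L_0$ has the inverse $\tau\sum_{i<N}e^{i\tau\Delta}S^i$ on this time range. Duhamel's formula and the equality $L_h=L_0+DS$ give, for $t\le T$,
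$$L_0y=W\mathcal Ly\ \text{ for every state }y,\qquad L_h=(1+E)L_0.\tag{6}$$

The operator $E$ can be arbitrarily large when the scheme is unstable. The next lemma gives an average that absorbs it.

**Lemma 2.** *There are $\varepsilon=c_1(n)\delta$ and an average $H$ with $\mathfrak m(H)\le C\delta\ell$ that have the following property. Let $\Phi=e^{\varepsilon\Delta}$, $m\ge1$ and $K=\Phi^mH$. Then for $0\le j\le m$ the kernel $|E^j\Phi^m|$ has mass at most $4^{-j}$, and*
$$|E^jK|\le2^{-j}K.\tag{7}$$
*Consequently, $K_1=(1+E)K$ and $K_2=\sum_{j<m}(-E)^jK$ are probability kernels not exceeding $2K$.*

*Proof.* Write
$$Dg_s=\tau^{-1}(g_{s+\tau}-g_s-\tau\partial_sg_s)+(\Delta-\Delta_h)g_s .$$
Let $s\ge\delta$. For $s\le r\le2s$ and $|b|\le h$, both $|\partial_r^2g_r(x)|$ and $|\partial_{x_i}^4g_s(x+b)|$ are at most $Cs^{-2}g_{4s}(x)$. Taylor's formula therefore gives, with some $c_0=c_0(n)\ge1$,
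$$|Dg_s|\le c_0\delta s^{-2}g_{4s}.\tag{8}$$

Take $\varepsilon=8c_0\delta$ and $s_i=\varepsilon+i\tau$. By (8),
$$|E\Phi|\le\Phi V,\qquad V=c_0\delta\tau\sum_{i=0}^{N-1}s_i^{-2}e^{(4s_i-\varepsilon)\Delta}S^{i+1}.$$
The mass $\beta$ of $V$ satisfies $\beta\le c_0\delta(\tau\varepsilon^{-2}+\varepsilon^{-1})\le1/4$. Also $\mathfrak m(V)\le C\delta\tau\sum_is_i^{-1}\le C\delta\ell$.

As in the iteration of Rubio de Francia [12], set
$$H=(1-2\beta)\sum_{i\ge0}(2V)^i.$$
This is an average with $VH\le H/2$ and $\mathfrak m(H)=2\mathfrak m(V)/(1-2\beta)\le C\delta\ell$. The inequality $|E^j\Phi^m|\le\Phi^mV^j$ gives both the mass bound and (7). By (7), $0\le K_1,K_2\le2K$. Both kernels have integral one because $E$ has integral zero. □

For the error estimate we assume
$$y_d\in L_2(0,T;H_0^1(\Omega))\cap H^{1/2}(0,T;L_2(\Omega)),\qquad z_d\in H_0^1(\Omega).\tag{9}$$

**Lemma 3.** *Let (9) hold. For every $f\in L_2(Q)$ with a given value $f(T)\in L_2(\Omega)$,*
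$$F(e^{s\Delta}f)\le F(f)+Cs,\tag{10}$$
*where $C$ does not depend on $f$. If $w$ is a state with $\|\mathcal Lw\|_\infty\le C_0$ and $A$ is an average, then, with $C$ depending on $C_0$,*
$$F(Aw)\le F(w)+C\mathfrak m(A),\qquad F(\Pi w)\le F(w)+C\delta.\tag{11}$$

*Proof.* For $\theta\in[0,1]$, convexity gives $(\theta a-b)^2\le(a-b)^2+(1-\theta)b^2$. Applying this to the sine coefficients, with $1-\theta=1-e^{-s\lambda_k}\le s\lambda_k$, proves (10).

By (2), $\|S_rw-w\|\le Cr$, and the derivative
$$\frac d{dt}\|w(t)-z_d\|_\Omega^2=2(\mathcal Lw,w-z_d)_\Omega-2(\nabla w,\nabla(w-z_d))_\Omega$$
is bounded. Hence each term of $F$ changes by at most $Cr$ under $S_r$. Together with (10) and the convexity of $F$, this proves the first inequality in (11).

Next, $\|\Pi w-y_d\|^2\le\|w-y_d\|^2+\|y_d-\Pi y_d\|^2$, and the last term is $O(\delta)$ by (9). The function $(\Pi w)(T)$ is the spatial cell average of $(Rw)(T)$. Therefore
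$$\|(\Pi w)(T)-z_d\|_\Omega^2\le\|(Rw)(T)-z_d\|_\Omega^2+Ch^2\le\|w(T)-z_d\|_\Omega^2+C\delta.\qquad\square$$

The following lemma uses the invariance argument of Brezis and Stampacchia [13].

**Lemma 4.** *Let (9) hold and let $(y,u)$ minimize $J$ over $\mathcal K$. For $f=u$, for $f=y$, and for every probability kernel $A$,*
$$\|Af-f\|^2\le C\mathfrak m(A),\qquad\|\Pi f-f\|^2\le C\delta.$$

*Proof.* The pair $(S_ry,S_ru)$ is admissible, so (5) and (11) give $\|S_ru-u\|^2\le Cr$. The pair $(e^{s\Delta}y,e^{s\Delta}u)$ is also admissible, so optimality and (10) give $\|u\|^2-\|e^{s\Delta}u\|^2\le Cs$. Dividing by $s$ and letting $s\to0$, we obtain $u\in L_2(0,T;H_0^1(\Omega))$. Thus
$$\int_0^T\!\!\int_{(-1,1)^n}|u(x-b,t-r)-u(x,t)|^2\,dx\,dt\le C(|b|^2+r).$$
The same holds for $y$ by (2). Both assertions follow by Jensen's inequality. □

**Theorem 1.** *Let $(y,u)$ and $(Y,U)$ minimize $J$ over $\mathcal K$ and $\mathcal K_h$. If (9) holds, then for all $\tau,h$ with $\delta=\tau+h^2\le1/2$,*
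$$\|U-u\|^2+\|Y-y\|^2+|J(Y,U)-J(y,u)|\le C\,\delta\ln(1/\delta).\tag{12}$$
*For arbitrary square integrable targets, the left-hand side tends to zero as $\tau,h\to0$ in any manner.*

*Proof.* Take $m=\lceil(n+3)\log_2(1/\delta)\rceil$ in Lemma 2. Then $\mathfrak m(K)\le C\delta\ell$.

*From the differential problem to the mesh problem.* Put $\tilde Y=\Pi Ky$. By (6),
$$\tilde U:=L_h\tilde Y=\Pi K_1Wu,\qquad\partial_\tau\tilde Y=\Pi KR\,\partial_ty.$$
Since $K$ and $R$ are averages and $K_1W$ is a probability kernel, $(\tilde Y,\tilde U)\in\mathcal K_h$ and $\|\tilde U\|\le\|u\|$. Lemmas 3 and 4 give
$$J(\tilde Y,\tilde U)\le J(y,u)+C\delta\ell,\qquad\|\tilde U-u\|^2+\|\tilde Y-y\|^2\le C\delta\ell.\tag{13}$$

*From the mesh problem to the differential problem.* First, $\max_j\|Y_j\|_\Omega\le C\delta^{-1/2}$. For $\tau\le h^2/(2n)$ this follows from Lemma 1. Otherwise $\tau\ge c\delta$, and it follows from $\|Y\|\le C$.

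Put $v=L_0\Phi Y=\Phi U-DS\Phi Y$. By (8) and the $L_2$–$L_\infty$ estimate for the periodic heat kernel,
$$\|v\|_\infty\le\bar u+C\delta^{-1-n/4}\max_j\|Y_j\|_\Omega\le C\delta^{-(n+6)/4}.$$
Hence $2^{-m}\|v\|_\infty\le C\delta$. Since $(1+E)v=\Phi U$, we have
$$v=\sum_{j<m}(-E)^j\Phi U+(-E)^mv.$$
Lemma 2 now gives
$$\|\Phi^mv\|_\infty\le C,\qquad\|Kv-K_2\Phi U\|_\infty\le C\delta.\tag{14}$$

Let $f=\Phi^{m+1}Y$ and $w=Wf$. By (6) and the invertibility of $L_0$, the function $w$ is the state of the bounded control $L_0f=\Phi^mv$. By (10), $F(f)\le F(Y)+C\delta\ell$.

To compare $F(w)$ with $F(f)$, note that for $0\le\theta<1$ the operator
$$(1-S)(1-\theta S)^{-1}=1-(1-\theta)S(1-\theta S)^{-1}$$
has norm at most 2 in $L_2(0,T)$. Applying this to each sine coefficient gives $\|Sf-f\|\le2\tau\|L_0f\|\le C\tau$. The function $f$ is a step function of $t$. So for $0\le r<\tau$ we have $\|S_rf-f\|\le C\tau$ and $(S_rf)(T)=f(T)$. Convexity and (10) yield $F(w)\le F(f)+C\tau$.

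Now put
$$\hat y=RHw=WK\Phi RY,\qquad\hat u=\mathcal L\hat y=RKv.$$
Since $\partial_tRY=\partial_\tau Y$, we have $\hat y\in I_0$ and $\partial_t\hat y\in I_1$. By (11) and (14),
$$F(\hat y)\le F(Y)+C\delta\ell,\qquad\|\hat u\|\le\|U\|+C\delta,\qquad\|\hat u\|_\infty\le\bar u+C\delta.$$
Multiplying $(\hat y,\hat u)$ by $\bar u/(\bar u+C\delta)$ gives a pair in $\mathcal K$. Therefore
$$J(y,u)\le J(Y,U)+C\delta\ell.\tag{15}$$

*Conclusion.* Inequalities (13) and (15) bound the difference of the optimal values. They also give $J(\tilde Y,\tilde U)-J(Y,U)\le C\delta\ell$. Then (5), Lemma 1 and (13) prove (12).

The last assertion follows from the density of the targets (9), the uniform Lipschitz dependence on the targets, and Lemma 1. □

**Remark 1.** The mesh problem can be solved without marching the unstable scheme. In this remark only, we use the notation and formula numbers of [1], with $\gamma_1=1$ and $\gamma_2=0$. In method (32), replace the preconditioner by $D=\operatorname{diag}(LL^T+\alpha^{-1}E,\ r^{-1}E)$, $0<r<1$. The bound $\|R\|\le2$ gives $B\mathcal A_0^{-1}B^T\le\max\{2,1+8r\}D$. Lemma 4 and Proposition 2 of [1] do not use the stability condition. They give convergence for
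$$0<\rho<2(1-\sqrt r)/\max\{2,1+8r\}.$$
The sine transform reduces the inversion of $D$ to tridiagonal systems in time.

## 3. Control in a part of the domain

Let $\omega\subset\Omega$ be a nonempty open set whose boundary has measure zero, and put
$$d(x)=\inf_{\xi\in\omega}\sum_i|x_i-\xi_i|.$$
Let $\mathcal K^\omega$ consist of the pairs in $\mathcal K$ with $u=0$ outside $\omega$. Let $\mathcal K_h^\omega$ consist of the pairs in $\mathcal K_h$ with $U=0$ at all nodes where $d\ge h$. The projection argument of Section 1, including (5), applies to these sets.

The *depth* of a component $G$ of $\Omega\setminus\bar\omega$ is $d_G=\sup_Gd$. For $\kappa\in[0,\infty]$, let $\mathcal K^\omega(\kappa)$ be the closed convex set of pairs in $\mathcal K^\omega$ such that
$$y=0\ \text{ in }G\times(0,\min\{T,\kappa d_G\})\quad\text{for every component }G.\tag{16}$$
Thus $\mathcal K^\omega(0)=\mathcal K^\omega$. Up to and including Theorem 2, we fix a sequence of meshes with $\tau,h\to0$ and $\tau/h\to\kappa$.

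**Lemma 5.** *(i) Every subsequence of the minimizers $(Y,U)$ of $J$ over $\mathcal K_h^\omega$ has a further subsequence that converges weakly to a pair in $\mathcal K^\omega(\kappa)$.*

*(ii) Let $(y,u)$ minimize $J$ over $\mathcal K^\omega(\kappa)$. Suppose there are pairs $(\tilde Y,\tilde U)\in\mathcal K_h^\omega$ with*
$$\|\tilde U-u\|+\|\tilde Y-y\|+\|\tilde Y(T)-y(T)\|_\Omega\to0.\tag{17}$$
*Then $\|U-u\|+\|Y-y\|\to0$ and $J(Y,U)\to J(y,u)$.*

*Proof.* (i) By Lemma 1 we may assume $(Y,U)\rightharpoonup(y^*,u^*)$. For fixed $k$, the numbers $a_j=(Y_j,e_k)_\Omega$ satisfy $a_j=(1-\tau\lambda_k^h)a_{j-1}+\tau(U_j,e_k)_\Omega$. Hence, boundedly and for every $t$,
$$(Y(t),e_k)_\Omega\to\int_0^te^{-\lambda_k(t-r)}(u^*(r),e_k)_\Omega\,dr.$$
So $y^*$ is the state of $u^*$. If $\gamma_2>0$, then $Y(T)$ is bounded and $Y(T)\rightharpoonup y^*(T)$. The constraints and the support condition pass to the limit in the sense of distributions.

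By induction in (4), $Y_j(x)=0$ whenever $d(x)\ge jh$. Thus $y^*=0$ in the part of $G\times(0,T)$ where $t<\kappa d(x)$. In $G\times(0,T)$ the function $y^*$ solves the homogeneous heat equation, so it is analytic in $x$. For $t<\min\{T,\kappa d_G\}$ it vanishes in a nonempty open subset of $G$, and therefore in all of $G$.

(ii) Part (i) and weak lower semicontinuity give $\liminf J(Y,U)\ge J(y,u)=\lim J(\tilde Y,\tilde U)$. It remains to apply (5) and Lemma 1 to $(\tilde Y-Y,\tilde U-U)$. □

We now construct the pairs in (17). Call a continuous state $y$ *reproducible* if, on all sufficiently fine meshes of the sequence, there are mesh functions $Y$ with the following properties:

- $Y_0=0$, and $L_hY=0$ at the nodes where $d\ge h$;
- $Y-y$, $\partial_\tau(Y-y)$ and $L_h(Y-y)$ tend to zero uniformly at the nodes.

Reproducible states form a linear space.

For $\eta>0$, fix a function $\varphi_\eta(t)\ge0$ with integral one, support in $[\eta,2\eta]$, and $|\varphi_\eta^{(r)}|\le C_\eta^{r+1}(r!)^{3/2}$ for all $r$. A rescaling of the function $\exp(-(t-1)^{-2}-(2-t)^{-2})$, $1<t<2$, will do. Convolution with $\varphi_\eta$ is taken in time. Before convolving, we extend controls by zero beyond $T$ and continue their states by (1).

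First consider finitely many parallel slabs:
$$\omega=O\times(0,1)^{n-1},\tag{18}$$
where $O\subset(0,1)$ is a nonempty finite union of open intervals with disjoint closures. We write $x=(x_1,x')$ and denote the sine basis in $x'$ by $e_k(x')$. For $n=1$ these factors are absent.

**Lemma 6.** *Let (18) hold. Let $v$ be a bounded control that vanishes outside $\omega$ and is a finite sum of terms $v_k(x_1,t)e_k(x')$. Suppose its state satisfies (16). Then the state $y$ of $\varphi_\eta*v$ is reproducible.*

*Proof.* By linearity we may take $y=f(x_1,t)e_k(x')$, and we write $x$ for $x_1$. Let $\mu$ and $\mu_h$ be the differential and mesh eigenvalues of $e_k(x')$; both are zero if $n=1$. Put
$$Bg=\partial_tg+\mu g,\qquad B_hg(t)=\frac{g(t+\tau)-g(t)}\tau+\mu_hg(t).$$
The control $v$ and its state are bounded. Hence the $r$-th time derivatives of $f$ are bounded by $C^{r+1}(r!)^{3/2}$. By the equation the same holds for $f_{xx}$, and therefore for $f_x$.

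We correct the nodal values of $f$ near each component $G$ separately. If $\kappa d_G\ge T$, then $y=0$ in $\bar G\times[0,T]$ and no correction is needed. So let $\kappa d_G<T$.

*Series in the gap.* Consider the interval corresponding to $G$. If it ends at $0$ or $1$, let $x^0$ be that endpoint; otherwise let $x^0$ be its midpoint. Using the odd extension in the first case, we have $f_{xx}=Bf$ for $|x-x^0|<d_G$.

Put $a(t)=f(x^0,t)$ and $b(t)=f_x(x^0,t)$. Both vanish for $t\le\kappa d_G+\eta$. The Taylor series of $f$ in $x$ is
$$\tilde f(x,t)=\sum_{r\ge0}\left[\frac{(x-x^0)^{2r}}{(2r)!}B^ra(t)+\frac{(x-x^0)^{2r+1}}{(2r+1)!}B^rb(t)\right].$$
It converges for all $x$, together with all derivatives. By analyticity, $\tilde f=f$ for $|x-x^0|\le d_G$.

*The discrete series.* Define
$$p_{2r}(x)=\frac1{(2r)!}\prod_{l=0}^{r-1}(x^2-l^2h^2),\qquad p_{2r+1}(x)=\frac x{(2r+1)!}\prod_{l=1}^{r}(x^2-l^2h^2).$$
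In terms of binomial coefficients,
$$p_{2r+1}(ih)=h^{2r+1}\binom{i+r}{2r+1},\qquad p_{2r}(ih)=\frac{h^{2r}}2\left[\binom{i+r}{2r}+\binom{i+r-1}{2r}\right].$$
Let $\partial_h^2$ be the central second difference quotient. Pascal's rule gives $\partial_h^2p_q=p_{q-2}$ for $q\ge2$, and $\partial_h^2p_0=\partial_h^2p_1=0$. The product formulas give, for integer $i$,
$$|p_q(ih)|\le\frac{|ih|^q}{q!},\qquad p_{2r}(ih)=p_{2r+1}(ih)=0\ \text{ for }r>|i|.\tag{19}$$

Let $x^h$ be a node nearest to $x^0$. At the nodes, set
$$f_h(x,t)=\sum_{r\ge0}\left[p_{2r}(x-x^h)B_h^ra(t)+p_{2r+1}(x-x^h)B_h^rb(t)\right].$$
The sum is finite at each node, and $\partial_h^2f_h=B_hf_h$. This means exactly that $L_h(f_he_k)=0$. If $x^0$ is $0$ or $1$, then $x^h=x^0$ and $a=0$, so $f_h$ satisfies the boundary condition there.

A difference quotient is a mean of derivatives, so $|B_h^ra|+|B_h^rb|\le C^{r+1}(r!)^{3/2}$ uniformly in the mesh. For each $r$, $B_h^ra\to B^ra$ and $B_h^rb\to B^rb$ uniformly. By (19) and dominated convergence, $f_h\to\tilde f$ and $B_hf_h\to B\tilde f$, uniformly in $t$ and over the nodes of any bounded interval.

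Thus $\zeta=f_h-\tilde f$, $\partial_\tau\zeta$ and $\partial_h^2\zeta$ tend to zero uniformly there. So does the first difference quotient of $\zeta$ in $x$, since on an interval of fixed length it is at most $C(\max|\zeta|+\max|\partial_h^2\zeta|)$.

*Gluing.* Choose $\eta'>0$ smaller than half the length of every interval of $O$, and such that $\kappa\eta'<\eta$. Let $\chi$ be smooth, equal to one for $|x-x^0|\le d_G$ and to zero for $|x-x^0|\ge d_G+\eta'$. Replace $f$ by $f+\chi\zeta$.

The correction $\chi\zeta e_k$ tends to zero uniformly together with its images under $\partial_\tau$ and $L_h$. It does not affect the other components. At a node of $G$ with $d\ge h$, the whole stencil lies where $f+\chi\zeta=f_h$, so the homogeneous scheme holds exactly.

It remains to check the initial value. Let $x=x^h+ih$ lie in the support of $\chi$. By (19), $f_h(x,0)$ involves only the values of $a$ and $b$ at times not exceeding
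$$|i|\tau\le(d_G+\eta'+h)\frac\tau h\ \longrightarrow\ \kappa(d_G+\eta')<\kappa d_G+\eta.$$
Hence $f_h(x,0)=0=\tilde f(x,0)$ on all sufficiently fine meshes. □

We will twice use the following observation.

**(M)** *Fix $(y,u)\in\mathcal K$, $\theta\in(0,1)$ and $\eta>0$. Suppose $\|v\|_\infty\le\bar u+\beta$ and the state of $v$ differs from $y$ by at most $\beta$ in $L_\infty(Q)$. If $\beta$ is small enough, then $\theta\varphi_\eta*v$ and its state satisfy (3) with a positive margin.*

Indeed, for $v=u$ the three constrained quantities lie in $\theta[-\bar u,\bar u]$, $\theta I_0$ and $\theta I_1$. Convolutions with $\varphi_\eta$ and $\varphi_\eta'$ are bounded in $L_\infty(Q)$, so the margin persists for small $\beta$.

**Theorem 2.** *Let $\omega$ have the form (18), and let $\tau,h\to0$ with $\tau/h\to\kappa\in[0,\infty]$. For all square integrable targets, the minimizers of $J$ over $\mathcal K_h^\omega$ converge in $L_2(Q)\times L_2(Q)$ to the minimizer of $J$ over $\mathcal K^\omega(\kappa)$. The minimal values converge as well.*

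*Proof.* Let $(y,u)$ be the latter minimizer. By Lemma 5, (2) and a diagonal argument, it suffices to approximate $u$ in $L_2(Q)$ by controls for which pairs as in (17) exist.

Let $\Delta'$ be the Dirichlet Laplacian in $x'$, and let $s>0$. The pair $(e^{s\Delta'}y,e^{s\Delta'}u)$ lies in $\mathcal K^\omega(\kappa)$. Its sine series in $x'$ converge uniformly, because $y$ and $u$ are bounded. Let $v$ be a long partial sum of the series for $e^{s\Delta'}u$, and put $\tilde u=\theta\varphi_\eta*v$.

Such controls approximate $u$. By (M), $\tilde u$ and its state $\tilde y$ satisfy (3) with a margin. By Lemma 6, $\tilde y$ is reproducible; let $\tilde Y$ be the corresponding mesh functions.

The second difference quotient in $x_1$ equals $\Theta\partial_{x_1}^2$, where $\Theta$ is the mean over $(x_1-h,x_1+h)$ with the hat weight. We have $\partial_{x_1}^2\tilde y=\partial_t\tilde y-\Delta'\tilde y-\tilde u$, and the first two terms on the right are uniformly continuous. Hence, uniformly at the nodes,
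$$\tilde U:=L_h\tilde Y=\Theta\tilde u+o(1).$$
Therefore $\tilde U\to\tilde u$ in $L_2(Q)$ and $\limsup\|\tilde U\|_\infty\le\|\tilde u\|_\infty$. Also $\tilde Y\to\tilde y$ and $\partial_\tau\tilde Y\to\partial_t\tilde y$ uniformly. Because of the margin, $(\tilde Y,\tilde U)\in\mathcal K_h^\omega$ on all sufficiently fine meshes. □

By a *slab* we mean a set $\{x\in\Omega:a<x_i<b\}$ with $0\le a<b\le1$. For $n=1$, every component of an open set contains a slab.

**Theorem 3.** *Let $\omega\subset\Omega$ be nonempty and open, with boundary of measure zero and $\Omega\setminus\bar\omega\ne\emptyset$. Consider any sequence of meshes with $\tau,h\to0$.*

*(a) There are continuous targets for which the mesh optimal controls cannot converge, even weakly, to the optimal control in $\mathcal K^\omega$ unless $\tau/h\to0$.*

*(b) Suppose every component of $\omega$ contains a slab and $\tau/h\to0$. Then, for all square integrable targets, the minimizers over $\mathcal K_h^\omega$ converge in $L_2(Q)\times L_2(Q)$ to the minimizer over $\mathcal K^\omega$.*

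*Proof.* (a) Let $e>0$ be the first Dirichlet eigenfunction and $\lambda$ its eigenvalue. For $\beta>0$, put $\psi=\beta(T-t)e$ if $\gamma_1>0$, and $\psi=\beta\exp(\lambda t)e$ if $\gamma_1=0$. Let $y$ be the state of $u=\alpha^{-1}1_\omega\psi$. In both cases we can choose continuous targets so that
$$-\partial_t\psi-\Delta\psi=\gamma_1(y_d-y),\qquad\psi(T)=\gamma_2(z_d-y(T)).$$
These are the optimality conditions for the problem without the bounds (3).

Since $\|\partial_ty\|_\infty\le\sup|u(\cdot,0)|+T\|\partial_tu\|_\infty$, the bounds hold for small $\beta$. So $(y,u)$ is the minimizer over $\mathcal K^\omega$. The Dirichlet heat kernel is positive, so $y>0$ in $Q$, and (16) fails for every $\kappa>0$. If $\tau/h\not\to0$, apply Lemma 5(i) to a subsequence with $\tau/h\to\kappa\in(0,\infty]$.

(b) Consider the functions $v_0+\mathcal L\phi$, where $\phi\in C_c^\infty(\omega\times(0,T))$ and $v_0$ is a finite sum of functions from $C_c^\infty(\sigma\times(0,T))$, with slabs $\sigma\subset\omega$. They are dense in $C_0(\omega\times(0,T))$. Indeed, a measure that annihilates them solves the backward heat equation in $\omega\times(0,T)$, so it is a smooth function, analytic in $x$. It vanishes in a slab of each component, and hence everywhere.

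Let $(y,u)$ be the minimizer over $\mathcal K^\omega$, and fix $\theta$ and $\eta$. We make three successive approximations.

1. Approximate $u$ in $L_p(Q)$, $1+n/2<p<\infty$, by a function from $C_c^\infty(\omega\times(0,T))$ bounded by $\bar u$. For such $p$ the states are uniformly close.
2. Approximate this function uniformly by some $v_0+\mathcal L\phi$.
3. Replace each term of $v_0$ by a long partial sum of its uniformly convergent sine series in the variables along its slab.

Call the result $v$. By (M), the control $\tilde u=\theta\varphi_\eta*v$ and its state $\tilde y$ satisfy (3) with a margin.

The part $\theta\varphi_\eta*\phi$ of $\tilde y$ has compact spatial support in $\omega$, so its nodal values show that it is reproducible. The other parts are reproducible by Lemma 6, applied with $\kappa=0$ to each slab. The odd periodic extension of $\tilde y$ is smooth, so $L_h\tilde y\to\tilde u$ uniformly. Thus pairs as in (17) exist for $(\tilde y,\tilde u)$.

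The controls $\tilde u$ approximate $u$ in $L_2(Q)$. A diagonal argument and Lemma 5 finish the proof. □

## 4. Examples

**Example 1: the order in Theorem 1.** The power of $h$ in (12) cannot be improved, since the controls are approximated by step functions. We show that the power of $\tau$ cannot be improved uniformly over bounded sets of targets (9), however small $h$ is.

Let $\gamma_1=0$, $\gamma_2=1$ and $I_1=\mathbb R$. Take a large multi-index $k$ and any $h<1/\max_ik_i$. Set
$$N=\lceil T\lambda_k^h/2\rceil,\qquad z_d=\lambda_k^{-1/2}e_k,$$
so that $\|\nabla z_d\|_\Omega=1$. Then $\lambda_k$ is of order $1/\tau$, and $q=1-\tau\lambda_k^h\in[-1,-1+2/N]$. Consequently $\sigma=\tau\sum_{i<N}q^{2i}$ lies in $[cT,T]$.

The cell average $Z$ of $z_d$ is a mesh eigenfunction with $\|Z\|_\Omega\ge(2/\pi)^n\lambda_k^{-1/2}$. Without pointwise bounds, the two optimal controls are
$$U_j=\frac{q^{N-j}}{\alpha+\sigma}\,Z,\qquad u(t)=\frac{e^{-\lambda_k(T-t)}}{\alpha+\int_0^Te^{-2\lambda_kr}dr}\,z_d .$$
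These controls and their states are uniformly $O(\sqrt\tau)$, so they also solve the constrained problems for large $k$. We have $\|U\|\ge c\sqrt\tau$ and $\|u\|\le C\tau$. Hence $\|U-u\|^2\ge c\tau$ for large $k$.

The error comes from a mode with amplification factor close to $-1$. We do not know whether the logarithm in (12) is needed.

**Example 2: a false limit.** Let $n=1$, $\omega=(0,1/2)$, $T=1/2$ and $\tau=h$, with $1/h$ even. Let $y_d(x,t)=z_d(x)$ be nonnegative, nonzero and supported in $(1/2,1)$.

A small nonnegative nonzero control from $C_c^\infty(\omega\times(0,T))$ is admissible and lowers $J$, so the true optimal control is not zero. On the other hand, $\kappa d_G=T$, so every state in $\mathcal K^\omega(1)$ vanishes on the support of the targets. The minimizer over this set is therefore $(0,0)$. By Theorem 2, the mesh optimal controls and states converge strongly to zero.

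## References

[1] A. Lapin, E. Laitinen and S. Lapin *Explicit algorithms to solve a class of state constrained parabolic optimal control problems* // Russian J. Numer. Anal. Math. Modelling - 2015 - V. 30, No. 6.

[2] K. Deckelnick and M. Hinze *Variational discretization of parabolic control problems in the presence of pointwise state constraints* // J. Comput. Math. - 2011 - V. 29 - P. 1-15.

[3] W. Gong and M. Hinze *Error estimates for parabolic optimal control problems with control and state constraints* // Comput. Optim. Appl. - 2013 - V. 56 - P. 131-151.

[4] C. Christof and B. Vexler *New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints* // ESAIM Control Optim. Calc. Var. - 2021 - V. 27 - Article 4.

[5] A. O. H. Axelsson and J. G. Verwer *Boundary value techniques for initial value problems in ordinary differential equations* // Math. Comp. - 1985 - V. 45 - P. 153-171.

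[6] B. Li, J. Liu and M. Xiao *A new multigrid method for unconstrained parabolic optimal control problems* // J. Comput. Appl. Math. - 2017 - V. 326 - P. 358-373.

[7] R. Courant, K. Friedrichs and H. Lewy *Über die partiellen Differenzengleichungen der mathematischen Physik* // Math. Ann. - 1928 - V. 100 - P. 32-74.

[8] R. S. Falk *Approximation of a class of optimal control problems with order of convergence estimates* // J. Math. Anal. Appl. - 1973 - V. 44 - P. 28-47.

[9] B. Laroche, P. Martin and P. Rouchon *Motion planning for the heat equation* // Internat. J. Robust Nonlinear Control - 2000 - V. 10 - P. 629-643.

[10] P. Martin, L. Rosier and P. Rouchon *Null controllability of the heat equation using flatness* // Automatica - 2014 - V. 50 - P. 3067-3076.

[11] S. Chatterjee and V. Natarajan *Motion planning for parabolic equations using flatness and finite-difference approximations* // arXiv:2305.12404 (2023).

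[12] J. L. Rubio de Francia *Factorization theory and $A_p$ weights* // Amer. J. Math. - 1984 - V. 106 - P. 533-547.

[13] H. Brezis and G. Stampacchia *Sur la régularité de la solution d'inéquations elliptiques* // Bull. Soc. Math. France - 1968 - V. 96 - P. 153-180.
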